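\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp bounds for Bregman acceleration when few oracle answers are exact and their positions are unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a convex function that is $L$-smooth relative to a prox-function with triangular scaling factor $\gamma\in(1,2]$, starting at Bregman divergence at most $R$ from a solution. Each of $N$ oracle calls returns an affine minorant of the objective. At least $M\ge16$ answers are exact, but the method is not told which. Put $\omega=\max\{1,M^2/N\}$. We prove that the best dimension-free error of a deterministic method, in the worst case over such prox-functions, is
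\[
\frac{LR}{M\omega^{\gamma-1}}\Big(1+\frac{\ln M}{\omega}\Big)
\]
up to factors depending only on $\gamma$. In particular, for $M\le\sqrt N$ even the non-accelerated rate $LR/M$ is out of reach. The lower bound also holds for randomized methods if the oracle decides during the run which answers are exact. If their positions are fixed in advance, a randomized method attains $LR/M^\gamma$ up to logarithmic factors in $N$ and $M$, with probability at least $0.99$.
\end{abstract}

\section{Introduction}

Relative smoothness \cite{BBT,LFN} extends gradient methods to objectives whose curvature is controlled by a prox-function instead of a norm. In general the resulting $O(1/N)$ rate cannot be accelerated \cite{DTAB}, even for the entropy on the simplex \cite{AO}. If the Bregman divergence has the triangular scaling property with factor $\gamma>1$, the rate improves to $O(N^{-\gamma})$ \cite{HRX}.

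Savchuk et al.\ \cite{S} carried this acceleration over to inexact oracles. In their model the $k$-th answer is an affine minorant of the objective that satisfies the relative smoothness inequality up to an error $\delta_k$. For a constant error $\delta$ they obtain the rate $O(LR/N^\gamma+N\delta)$ \cite[Theorem 4.1]{S}. For their intermediate method with parameter $p\in[1,2]$ they give a bound of the form
\begin{equation}\label{eq:source}
O\Big(\frac{LR}{N^{(p-1)(\gamma-1)+1}}+N^{p-1}\max_k\delta_k\Big)
\end{equation}
\cite[Theorem 5.4]{S}. The errors are inputs of these methods, and a single large error makes \eqref{eq:source} useless.

We ask how far such results can be improved when only the $M$ best answers are required to be accurate. This situation arises for $f(x)=\max_u\{\langle Au,x\rangle-\phi(u)\}$. Every feasible $u$ gives a minorant, but an inner solver may find the maximizer only occasionally and without a certificate. If the exact answers were labelled, one could discard the others and obtain $O(LR/M^\gamma)$. Without labels, the optimal deterministic error turns out to be of order $LR\,\mathcal R_\gamma(N,M)$, where
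\begin{equation}\label{eq:rate}
\mathcal R_\gamma(N,M)=\frac1{M\omega^{\gamma-1}}\Big(1+\frac{\ln M}{\omega}\Big),\qquad \omega=\max\Big\{1,\frac{M^2}N\Big\}.
\end{equation}
In the Euclidean case $\gamma=2$, this is of order $N/M^3$ for $N\le M^2/\ln M$ and of order $(\ln M)/M$ for $N\ge M^2$. For $N=M^{3-p}$ with fixed $p\in(1,2]$, it is of order $M^{-(p-1)(\gamma-1)-1}$. Thus the intermediate exponents of \eqref{eq:source} reappear as minimax exponents, although the accurate answers now carry no error at all.

The inexact oracle and the intermediate methods originate with Devolder, Glineur and Nesterov \cite{DGN,DGN2}. They showed that Euclidean acceleration must accumulate a uniform error. Van Dessel and Glineur \cite{VG} optimize the errors when the method can choose them. Minorants of unknown accuracy are familiar from bundle methods \cite{OSL}, and in \cite{MOZ} they supplement a separate, accurate oracle. We know of no published bounds that determine the joint dependence on $N$ and $M$, even for $\gamma=2$.

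Several tools come from earlier work. Smoothing a maximum of shifted coordinates is the approach of Guzm\'an and Nemirovski \cite{GN}. Aguirre and Ostrovskii \cite{AO} carried it out with the right Bregman--Moreau envelope \cite{BDL}, and theirs is the construction closest to ours. Coupling neighbouring coordinates \cite{Nes} and hiding directions at random \cite{WS} are standard. Our methods combine the accelerated step of \cite{HRX} with a cutting-plane model, in the spirit of \cite{Lan}. They borrow backtracking and bisection from the theory of searching with unreliable answers \cite{FRPU,Riv}.

\subsection{Contributions}
Throughout, $\gamma\in(1,2]$ and $16\le M\le N$, and only oracle calls are counted.
\begin{enumerate}
\item We prove the lower bound $\Omega(LR\,\mathcal R_\gamma(N,M))$ for an explicit power prox-function in dimension polynomial in $N$. It holds for all deterministic methods. It holds with constant probability for randomized methods if the oracle places its exact answers adaptively.
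\item We give a deterministic method that matches this bound for every prox-function with scaling factor $\gamma$. An error $\delta$ in the accurate answers adds $4N\delta$.
\item When the positions of the exact answers are unknown but fixed in advance, we give a randomized method with error $O\big(LR(\ln^2N\ln^2M/M)^\gamma\big)$ with probability at least $0.99$. For $\gamma=2$ and $N=M^2$, randomization therefore improves the rate from $(\ln M)/M$ to $(\ln M)^8/M^2$.
\end{enumerate}

\subsection{Paper organization}
Section \ref{sec:basic} defines the model. Section \ref{sec:lower} proves the lower bound. Sections \ref{sec:det} and \ref{sec:rand} present the deterministic and the randomized method.

\section{Problem statement and basic definitions}\label{sec:basic}

We consider the problem $f_*=\min_{x\in Q}f(x)$, where $Q\subset\mathbb R^n$ is closed and convex and $f$ is convex. The symbols $c_\gamma,C_\gamma$ denote positive constants depending only on $\gamma$.

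\subsection{Relative smoothness and triangular scaling}
Let the prox-function $d$ be continuously differentiable on $Q$ and $1$-strongly convex in some norm. Its Bregman divergence is $V(x,y)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle$. We are given $x_0\in Q$ and $R>0$ such that $V(x_*,x_0)\le R$ for some minimizer $x_*$.

\begin{definition}
The function $f$ is \emph{$L$-smooth relative to $d$} if $f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+LV(x,y)$ for $x,y\in Q$. The divergence has \emph{triangular scaling factor $\gamma$} if, for all $x,z,z'\in Q$ and $\theta\in[0,1]$,
\begin{equation}\label{eq:tsp}
V\big((1-\theta)x+\theta z,\,(1-\theta)x+\theta z'\big)\le\theta^\gamma V(z,z').
\end{equation}
\end{definition}

We use the three-point inequality (see \cite{CT} or \cite[Lemma 3.2]{S}). If $\varphi:\mathbb R^n\to\mathbb R$ is convex, $\mu>0$, and $z$ minimizes $\Psi=\varphi+\mu V(\cdot,x_0)$ on $Q$, then
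\begin{equation}\label{eq:three}
\Psi(x)\ge\Psi(z)+\mu V(x,z)\qquad\forall x\in Q.
\end{equation}

\subsection{Inexact oracle with unknown errors}
A method queries points $y_1,\dots,y_N\in Q$ and outputs $\hat x\in Q$. The answer to $y_k$ is an affine function $l_k$ with
\begin{equation}\label{eq:oracle}
0\le f(x)-l_k(x)\le LV(x,y_k)+\delta_k\qquad\forall x\in Q.
\end{equation}
This is the $(\delta_k,L)$-oracle of \cite{S}, except that $\delta_k\ge0$ is not disclosed.

\begin{definition}
Fix $\delta\ge0$. An answer is \emph{accurate} if \eqref{eq:oracle} holds with $\delta_k=\delta$, and \emph{exact} if it holds with $\delta_k=0$. An \emph{$(N,M,\delta)$-oracle} gives at least $M$ accurate answers in every run. It has a \emph{fixed schedule} if there is a set of $M$ call numbers, chosen before the run, at which it is always accurate.
\end{definition}

The objective is fixed before the run, while the answers may depend on the whole history. The method knows $Q,d,x_0,\gamma,L,R,N,M,\delta$ and may perform any computation between calls.

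\section{Lower bound for relatively smooth problems with unknown errors}\label{sec:lower}

In this section
\begin{equation}\label{eq:geom}
d(x)=\frac1{\gamma(\gamma-1)}\sum_{i=1}^nx_i^\gamma,\qquad Q=\{x\in\mathbb R^n_+:d(x)\le R\},\qquad x_0=0 .
\end{equation}
Then $V(x,x_0)=d(x)\le R$ on $Q$. Since $Q$ is bounded, $d$ is $1$-strongly convex on it in a multiple of the Euclidean norm. For $n=1$ and $z\ne z'$,
\[
V(z,z')=(z-z')^2\int_0^1(1-s)\big(z'+s(z-z')\big)^{\gamma-2}ds .
\]
Since $((1-\theta)x+\theta w)^{\gamma-2}\le(\theta w)^{\gamma-2}$, property \eqref{eq:tsp} holds in each coordinate, and hence for every $n$.

\begin{theorem}\label{th:lower}
Let $\gamma\in(1,2]$, $L,R>0$ and $16\le M\le N$. There is a dimension $n$, bounded by a polynomial in $N$, for which the following holds in the setting \eqref{eq:geom}. For every randomized method there are a convex function $f$, $L$-smooth relative to $d$, and an $(N,M,0)$-oracle such that
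\[
f(\hat x)-f_*\ge c_\gamma LR\,\mathcal R_\gamma(N,M)
\]
with probability at least $1/32$. For a deterministic method the inequality holds surely, and the oracle can be taken to have a fixed schedule.
\end{theorem}

The oracle will reveal one coordinate at a time. If the method moves far along the newest coordinate, a term coupling it to the next coordinate becomes dominant. The oracle can then answer exactly while revealing only that next coordinate. If the method moves slowly, the rest of the function may lie lower, in which case all its cautious queries have already been answered exactly. Repeating this construction at many heights produces the logarithm.

\subsection{The hard functions}
For a maximum $P$ of finitely many affine functions, put
\[
f_P(y)=\min_{u\in\mathbb R^n_+}\{P(u)+V(y,u)\},\qquad y\in\mathbb R^n_+.
\]

\begin{lemma}\label{lem:env}
The function $f_P$ is convex and $1$-smooth relative to $d$. For each $y$ the minimizer $u$ is unique, and the tangent of $f_P$ at $y$ is
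\[
l(x)=f_P(y)+\langle\nabla d(y)-\nabla d(u),x-y\rangle .
\]
If $P'\ge P$ is another such maximum and $P'(u)=P(u)$, then $l\le f_{P'}\le l+V(\cdot,y)$.
\end{lemma}

\begin{proof}
The divergence is jointly convex (cf.\ \cite{BB}). Indeed, for scalars $y,u>0$ we have $V_{yy}=y^{\gamma-2}$ and $V_{yu}=-u^{\gamma-2}$, and the weighted arithmetic--geometric mean inequality gives
\[
V_{uu}=u^{\gamma-2}\big((\gamma-1)+(2-\gamma)y/u\big)\ge u^{\gamma-2}(y/u)^{2-\gamma}=V_{yu}^2/V_{yy}.
\]
Hence $f_P$ is convex. The function $V(y,\cdot)$ is strictly convex and grows superlinearly, locally uniformly in $y$. So $u$ exists, is unique and depends continuously on $y$. Expanding $V$ gives
\begin{equation}\label{eq:touch}
P(u)+V(x,u)=l(x)+V(x,y).
\end{equation}
Thus $f_P\le l+V(\cdot,y)$, with equality at $y$. For interior $y$, every subgradient of $f_P$ at $y$ therefore equals $\nabla l$, so $l\le f_P$. This extends to boundary points by continuity. Finally, $l\le f_P\le f_{P'}\le P'(u)+V(\cdot,u)$, and \eqref{eq:touch} gives the last claim.
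\end{proof}

The construction has integer parameters $m,K\ge1$, $J\ge0$ and $q_0,\dots,q_J\ge1$, to be chosen later. Put
\[
r=22m,\qquad\lambda_j=1+jr,\qquad I=m\sum_{j=0}^Jq_j,
\]
and assume $IK\le N$. Since $d$ is homogeneous, we may rescale $x$ and $f$ so that
\begin{equation}\label{eq:R}
L=1,\qquad R=\frac{8r^\gamma}{\gamma(\gamma-1)}\max_j mq_j\lambda_j .
\end{equation}

Divide the indices $1,\dots,I$ into consecutive \emph{blocks}, numbered $J,J-1,\dots,0$ in this order. Block $j$ consists of $m$ consecutive \emph{segments} of length $q_j$. In every segment choose one \emph{terminal} index, uniformly and independently. An index $i$ is \emph{linked} if $i-1$ lies in the same block and is not terminal.

Fix a block $j_*$ and let $I_*$ be its last index. Discard all later indices, and append to block $j_*$ one unlinked index $I_*+1$. Independently of the terminals, choose a uniformly random injection $\sigma:\{1,\dots,I+1\}\to\{1,\dots,n\}$. For an index $i$ in block $j$, define
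\begin{align*}
v_i(u)&=u_{\sigma(i)}/(4\lambda_j)^{1/\gamma},\\
a_i&=-jr-19\cdot\#\{\text{terminals of block $j$ before $i$}\},\\
p_i&=\begin{cases}a_i-v_i+\lambda_j(v_{i-1}-v_i)&\text{if $i$ is linked},\\ a_i-v_i&\text{otherwise.}\end{cases}
\end{align*}
Let $P_i=\max_{i'\le i}p_{i'}$ and $f_i=f_{P_i}$. The objective is $f=f_{I_*+1}$.

\begin{lemma}\label{lem:local}
Let $u$ be the minimizer defining $f_i(y)$. Then:
\begin{enumerate}
\item[(a)] $v_{i'}(u)=v_{i'}(y)$ for $i'>i$;
\item[(b)] $|v_{i'}(u)-v_{i'}(y)|\le\frac12\max\{1,v_{i'}(u)\}$ for $i'\le i$;
\item[(c)] $P_i(u)\ge a_i-v_i(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $P_i$ does not depend on these coordinates.

For (b), let $i'$ lie in block $j$, and write $v=v_{i'}(u)$, $\xi=v_{i'}(y)$. As a function of $v$, the maximum $P_i$ is $2\lambda_j$-Lipschitz. For $v>0$ the derivative of $V(y,u)$ in $v$ is $4\lambda_jv^{\gamma-2}(v-\xi)$, and $v^{\gamma-2}\max\{1,v\}\ge1$. If (b) failed, a small move of $v$ towards $\xi$ would therefore decrease $P_i+V(y,\cdot)$.

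For (c), start at $i'=i$ and decrease $i'$ as long as it is linked and $v_{i'-1}(u)<v_{i'}(u)$. At the final index we have $a_{i'}=a_i$, $v_{i'}(u)\le v_i(u)$ and $p_{i'}(u)\ge a_{i'}-v_{i'}(u)$.
\end{proof}

\subsection{The oracle}
We first describe an \emph{ideal run}, which is divided into stages. The first call opens stage $1$. When the current stage is $i\le I_*$, the next query $y$ opens stage $i+1$ if stage $i$ already contains $K$ calls or if $v_i(y)>9$. Otherwise the query belongs to stage $i$.

A query of stage $i\le I_*$ is answered with the tangent of $f_i$. Stage $I_*+1$ never ends, and its queries are answered with $l_1$ again. All these answers are minorants of $f$. Since $IK\le N$, all stages $1,\dots,I_*$ are opened. Such a stage is \emph{full} if it contains $K$ calls.

Let $\mathcal H$ be the following event. For each $i\le I_*$, all queries up to and including the one that opens stage $i$ satisfy $v_i\le1/\lambda_J$. In addition, all queries and the output satisfy $v_{I_*+1}\le1/\lambda_J$. We take
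\[
n=I+\lceil32(I+1)(N+1)n_0\rceil,\qquad n_0=\gamma(\gamma-1)R\lambda_J^\gamma .
\]

\begin{lemma}\label{lem:hidden}
We have $\mathbb P(\mathcal H)\ge31/32$. On $\mathcal H$, the output of the ideal run satisfies $f(\hat x)-f_*\ge m$.
\end{lemma}

\begin{proof}
A point of $Q$ has at most $n_0$ coordinates larger than $1/\lambda_J$, and $v_i(y)\le y_{\sigma(i)}$. The condition on $v_i$ involves at most $N+1$ points. They are determined by the random choices of the method, the terminals and $\sigma(1),\dots,\sigma(i-1)$. Given these data, $\sigma(i)$ is uniform on at least $n-I$ coordinates. So this condition fails with probability at most $(N+1)n_0/(n-I)$. A union bound proves the first claim.

On $\mathcal H$, Lemma \ref{lem:local}(b) gives $v_{I_*+1}(u)\le2$ for the minimizer $u$ defining $f(\hat x)$. Hence
\[
f(\hat x)\ge p_{I_*+1}(u)\ge-j_*r-19m-2.
\]
Let $\bar x$ have $v_i(\bar x)=r$ for the $mq_{j_*}+1$ indices of block $j_*$, and let its other coordinates be zero. By \eqref{eq:R}, $\bar x\in Q$. Moreover $f_*\le P_{I_*+1}(\bar x)\le-(j_*+1)r$. The gap is thus at least $3m-2\ge m$.
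\end{proof}

\begin{lemma}\label{lem:exact}
On $\mathcal H$, the following answers of the ideal run are exact:
\begin{enumerate}
\item[(a)] all answers of stage $i$, if $i$ is a terminal of block $j_*$;
\item[(b)] the first answer of stage $i+1$, if $i<I_*$ precedes the terminal of its segment and stage $i$ is not full.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y$ be the query and $u$ the minimizer used in the answer. By Lemma \ref{lem:env}, it suffices to show that the pieces not yet revealed do not increase the maximum at $u$.

(a) Every query of stage $i$ has $v_i(y)\le9$. For the opening query this follows from $\mathcal H$. Lemma \ref{lem:local} gives $v_i(u)\le18$ and $P_i(u)\ge a_i-18$. For $i'>i$ we have $a_{i'}\le a_i-19$. If such an $i'$ is linked, then $i'-1>i$, so $v_{i'-1}(u)\le1/\lambda_J$. In either case $p_{i'}(u)\le a_{i'}+1\le a_i-18$.

(b) Let $i$ lie in block $j$. The index $i+1$ is linked, $v_i(y)>9$ and $v_{i+1}(y)\le1$. Lemma \ref{lem:local}(b), applied to $f_{i+1}$, gives $v_i(u)\ge6$ and $v_{i+1}(u)\le2$. Hence
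\[
p_{i+1}(u)\ge a_i-2+4\lambda_j .
\]
For $i'\ge i+2$ we have $p_{i'}(u)\le a_{i'}+2\lambda_j$. For $i'=i+2$ this follows from $v_{i+1}(u)\le2$, and for larger $i'$ from $v_{i'-1}(u)\le1/\lambda_J$.

It remains to check that $a_{i'}-a_i\le2\lambda_j-2=2jr$. If $j=0$, then $i'$ is in the same block and $a_{i'}\le a_i$. If $j\ge1$, then $a_{i'}\le0$ and $a_i\ge-(j+1)r\ge-2jr$.
\end{proof}

\begin{lemma}\label{lem:count}
Suppose that $q_j\ge2$ for all $j$, $I\ge16M$ and $Km\ge16M$. For every method there is a choice of $j_*$ such that, with probability at least $1/32$, the event $\mathcal H$ holds and the ideal run has at least $M$ exact answers.
\end{lemma}

\begin{proof}
Consider first the run with $j_*=0$. Let $Y_j\le m$ count the terminals of block $j$ whose stage is full. Let $X\le I$ count the indices that precede the terminal of their segment and whose stage is not full.

Fix a segment of length $q$, number its indices $1,\dots,q$, and let $U$ be its terminal. Whether stage $i$ is full depends on the terminals only through those located before $i$. So its conditional probability $\pi_i$ given $U=U'$ is the same for all $U'\ge i$. The expected contribution of the segment to $Y_j$ is $\frac1q\sum_i\pi_i$. Its expected contribution to $X$ is
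\[
\sum_{i=1}^q(1-\pi_i)\frac{q-i}q\ge\frac{q-1}2-\sum_i\pi_i\ge\frac q4-\sum_i\pi_i .
\]
Summing over all segments gives
\[
\mathbb EX+\sum_jq_j\,\mathbb EY_j\ge I/4 .
\]
Hence $\mathbb EX\ge I/8$, or $\mathbb EY_j\ge m/8$ for some $j$. Note that a random variable in $[0,1]$ with mean at least $1/8$ is at least $1/16$ with probability at least $1/16$.

In the first case take $j_*=0$. Then $X\ge I/16\ge M$ with probability at least $1/16$. In the second case take $j_*=j$, which does not change the run up to the end of block $j$. Then $KY_j\ge Km/16\ge M$ with probability at least $1/16$. In both cases Lemmas \ref{lem:hidden} and \ref{lem:exact} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
The actual oracle follows the ideal run until this would produce the $(N-M+1)$-th inexact answer. From that call on, it returns tangents of $f$. This is always an $(N,M,0)$-oracle. Its run coincides with the ideal run whenever the latter has at least $M$ exact answers. If $\mathcal H$ also holds, Lemma \ref{lem:hidden} and \eqref{eq:R} give
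\begin{equation}\label{eq:ratio}
\frac{f(\hat x)-f_*}{LR}\ge\frac{\gamma(\gamma-1)}{8\cdot22^\gamma}\cdot\frac1{m^{\gamma-1}\max_jmq_j\lambda_j}.
\end{equation}
We now choose the parameters.

\emph{Case $N<408M$.} Take $J=j_*=0$, $q_0=K=1$ and $m=N$. All indices up to $I=N$ are terminal. On $\mathcal H$, all answers are exact by Lemma \ref{lem:exact}(a). The right side of \eqref{eq:ratio} is of order $M^{-\gamma}$. So is $\mathcal R_\gamma(N,M)$, because $M/408\le\omega\le M$.

\emph{Case $N\ge408M$.} Take
\[
m=\Big\lceil\frac{408M^2}N\Big\rceil,\quad K=\Big\lceil\frac{16M}m\Big\rceil,\quad J=\Big\lfloor\frac{\sqrt M}{m^2}\Big\rfloor,\quad q_j=\Big\lceil\frac{16M}{mH\lambda_j}\Big\rceil,
\]
where $H=\sum_{j=0}^J1/\lambda_j$. Then $m\le M$ and $m\le409\omega$.

We check that $mH\lambda_J\le8M$. This is clear for $J=0$. For $J\ge1$ we have $m\lambda_J\le23\sqrt M$ and $H\le1+\sqrt M/22$, which suffices since $M\ge16$. Thus the number rounded up in $q_j$ is at least $2$, and
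\[
\frac{16M}{H\lambda_j}\le mq_j\le\frac{24M}{H\lambda_j},\qquad16M\le I\le24M,\qquad IK\le24M\cdot\frac{17M}m\le N.
\]
Lemma \ref{lem:count} applies, so \eqref{eq:ratio} holds with probability at least $1/32$. Furthermore,
\[
H\ge1+\frac{\ln(J+1)}{23m}\ge1+\frac{\frac12\ln M-2\ln m}{23m}\ge\frac1{46}\Big(1+\frac{\ln M}m\Big).
\]
Substituting $\max_jmq_j\lambda_j\le24M/H$ and $m\le409\omega$ into \eqref{eq:ratio} gives the claimed bound.

In both cases $n$ is polynomial in $N$ and does not depend on the method. By averaging, the terminals and $\sigma$ can be fixed so that the probability remains at least $1/32$. A deterministic method then has only one possible run, and its exact calls form a fixed schedule.
\end{proof}

\section{An optimal deterministic Bregman method}\label{sec:det}

From now on $d$ is any prox-function satisfying \eqref{eq:tsp}. We replace $Q$ by its compact convex subset $\{x\in Q:V(x,x_0)\le R\}$, which contains $x_*$.

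The methods of this section and the next keep a chain of points, each with a claimed upper bound on its value. A minorant can disprove a false claim but never a true one.

The chain has parameters $m=2^S$, with integer $S\ge0$, and $F\ge1$. Put $D_\gamma=(2^{-1}-2^{-\gamma})^{-1}$ and
\begin{equation}\label{eq:eps}
\varepsilon=N\delta+\frac{LR}{Fm^\gamma}\big(36m+2D_\gamma+2\ln(D_\gamma F)\big).
\end{equation}
For $s=0,\dots,S$, let $\theta_s=2^{-s}$ and $\varepsilon_s=8^{S-s}\varepsilon$. The \emph{nodes} $1,\dots,T$, where $T=8m-7$, are divided into consecutive phases. Phase $0$ has one node, and phase $s\ge1$ has $4\cdot2^s$ nodes. Set $e_0=0$ and, for $t$ in phase $s$,
\[
e_t=(1-\theta_s)e_{t-1}+2\theta_s\varepsilon_s .
\]
Since $2+22\exp(-4)<3$, induction shows that $e_t\le24\varepsilon_s$ throughout phase $s$ and $e_t\le3\varepsilon_s$ at its last node.

Let $\hat f$ be the maximum of the answers stored so far. Define
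\[
b=\min_Q\hat f,\qquad\Phi_s=\min_{x\in Q}\Big\{\hat f(x)+\frac{\varepsilon_s}RV(x,x_0)\Big\},
\]
and let $z_s$ attain the second minimum. While nothing is stored, $b=\Phi_s=-\infty$ and $z_s=x_0$. The values $b$ and $\Phi_s$ never decrease, and $\Phi_s-\varepsilon_s\le b\le\min\{f_*,\Phi_s\}$.

Node $t$ holds a point $x_t$, initially $x_0$. We use three terms.
\begin{itemize}
\item To \emph{rebuild} node $t$ of phase $s$ is to set $x_t:=(1-\theta_s)x_{t-1}+\theta_sz_s$.
\item The answer $l_k$ \emph{refutes} node $t\ge1$ if $l_k(x_t)>b+e_t+(k-1)\delta$, with $x_t$ and $b$ taken before call $k$. Node $0$ is never refuted.
\item Node $t\ge1$ is \emph{valid} after call $k$ if $f(x_t)\le b+e_t+k\delta$.
\end{itemize}
Validity is used only in the analysis. Until it is rebuilt, a valid node stays valid and cannot be refuted. If an accurate answer at $x_t$ does not refute node $t$, then the node is valid after that call. If node $T$ is valid, then $f(x_T)-f_*\le4\varepsilon$.

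\begin{algorithm}[ht]
\caption{Bregman method with a slowly advancing pointer.}\label{alg:det}
\begin{algorithmic}[1]
\STATE Let $m$ be the largest power of two not exceeding $\max\{1,M^2/(160N)\}$.
\STATE Set $F=M/4$, $K=\lceil4N/M\rceil$ and $t=1$.
\FOR{$k=1,\dots,N$}
\STATE Query $x_t$ and receive $l_k$.
\IF{$l_k$ refutes node $t$}
\STATE If $l_k$ also refutes node $t-1$, set $t:=t-1$.
\STATE Store $l_k$, then rebuild node $t$.
\ENDIF
\STATE If $K$ divides $k$ and $t<T$, set $t:=t+1$ and rebuild node $t$.\label{line:push}
\ENDFOR
\STATE Output $\hat x=x_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:det}
Let $V$ have triangular scaling factor $\gamma\in(1,2]$, let $V(x_*,x_0)\le R$, and let $16\le M\le N$. With any $(N,M,\delta)$-oracle, Algorithm \ref{alg:det} satisfies
\[
f(\hat x)-f_*\le C_\gamma LR\,\mathcal R_\gamma(N,M)+4N\delta .
\]
\end{theorem}

The proof rests on two lemmas, which are also used in Section \ref{sec:rand}.

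\begin{lemma}\label{lem:diam}
For all $x,y\in Q$ we have $V(x,y)\le D_\gamma R$.
\end{lemma}

\begin{proof}
Let $w=(x+y)/2$. By \eqref{eq:tsp}, $V(w,y)\le2^{-\gamma}V(x,y)$. Hence
\[
\frac{V(x,y)}{D_\gamma}\le\frac{V(x,y)}2-V(w,y)=\frac{V(x,x_0)+V(y,x_0)}2-V(w,x_0)\le R.\qedhere
\]
\end{proof}

For $k'<k$, we call the set of calls $(k',k]$ a \emph{failure interval} if the following holds for some node $t$ of some phase $s$.
\begin{itemize}
\item Call $k$ queries $x_t=(1-\theta_s)x_{t-1}+\theta_sz'$, where $x_{t-1}$ is the current point of node $t-1$ and $z'$ is the value of $z_s$ after call $k'$.
\item The answer $l_k$ is accurate, and it refutes node $t$ but not node $t-1$.
\item After $l_k$ is stored and node $t$ is rebuilt, this node is still invalid.
\end{itemize}

\begin{lemma}\label{lem:fail}
A family of pairwise disjoint failure intervals has at most $m+F$ members.
\end{lemma}

\begin{proof}
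Take a failure interval of phase $s$, and let $b,\Phi_s,z_s$ denote the values after call $k$. Let $x^+$ be the rebuilt point and put $W=L\theta_s^\gamma V(z_s,z')$. Since $l_k$ is stored, $l_k(z_s)\le\Phi_s\le b+\varepsilon_s$. Now use \eqref{eq:oracle}, \eqref{eq:tsp}, and the fact that node $t-1$ is not refuted (for $t=1$ its weight is zero). We get
\begin{align*}
f(x^+)&\le(1-\theta_s)l_k(x_{t-1})+\theta_sl_k(z_s)+W+\delta\\
&\le b+e_t+k\delta+W-\theta_s\varepsilon_s .
\end{align*}
The rebuilt node is invalid, so $W>\theta_s\varepsilon_s$. Also $f(x^+)\ge f_*$, $b\le\Phi_s$ and $e_t+k\delta\le25\varepsilon_s$, so $W\ge f_*-\Phi_s-25\varepsilon_s$.

Let $g'$ and $g$ be the values of $(f_*-\Phi_s)/\varepsilon_s$ after calls $k'$ and $k$. This quantity never increases and is at least $-1$. Inequality \eqref{eq:three} for the earlier model gives $g'-g\ge V(z_s,z')/R$; if nothing was stored yet, then $g'=+\infty$. Put $\kappa_s=LR\theta_s^\gamma/\varepsilon_s$, so that $W/\varepsilon_s=\kappa_sV(z_s,z')/R$. Together with Lemma \ref{lem:diam}, we obtain
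\begin{equation}\label{eq:gap}
g'-g\ge\frac{\max\{\theta_s,\,g-25\}}{\kappa_s},\qquad g-25\le D_\gamma\kappa_s .
\end{equation}

Order the intervals of phase $s$ in time. By \eqref{eq:gap}, at most $1+27\kappa_s/\theta_s$ of them end with $g\le26$. For the others, $g-25$ lies in $(1,D_\gamma\kappa_s]$ and shrinks by a factor of at least $1+1/\kappa_s$ from one to the next. If there are any, their number is at most
\[
1+(1+\kappa_s)\ln(D_\gamma\kappa_s)\le\kappa_s\big(D_\gamma+\ln(D_\gamma\kappa_s)\big).
\]
Since $\gamma\le2$, we have $\kappa_s\le2^{s-S}\kappa_S$ and $\kappa_s/\theta_s\le4^{s-S}m\kappa_S$. By \eqref{eq:eps}, $\kappa_S\le F$. Summing over the phases and using \eqref{eq:eps} again bounds the total by
\[
S+1+\kappa_S\big(36m+2D_\gamma+2\ln(D_\gamma F)\big)\le m+F.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:det}]
Say that a call \emph{settles} node $t$ if, just before line \ref{line:push}, the pointer is at $t$ and this node is valid. A settled node is never refuted again. So the pointer stays at $t$ until line \ref{line:push} advances it, and it never returns. In particular, each $t<T$ is settled by at most $K$ calls. If $T$ is ever settled, then $f(\hat x)-f_*\le4\varepsilon$.

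Suppose that $T$ is never settled. Before every call, the point under the pointer equals $(1-\theta_s)x_{t-1}+\theta_sz_s$ with the current values. Hence every accurate call $k$ is of at least one of three kinds.
\begin{enumerate}
\item It settles a node. There are at most $K(T-1)\le40N(m-1)/M<M/4$ such calls.
\item It moves the pointer down. There are at most $N/K\le M/4$ such calls, since the pointer moves up at most $N/K$ times.
\item The set $(k-1,k]$ is a failure interval. By Lemma \ref{lem:fail}, there are at most $m+M/4\le M/2$ such calls.
\end{enumerate}
This gives fewer than $M$ accurate calls, a contradiction. Finally, $m\ge\omega/320$, so \eqref{eq:eps} yields the stated bound.
\end{proof}

\section{A randomized Bregman method for fixed schedules}\label{sec:rand}

In Algorithm \ref{alg:det}, one accurate answer undoes only one false step of the pointer. If the accurate calls are fixed in advance, randomization allows us to find by bisection an invalid node with a valid predecessor. We do not know how long such a search takes, so we run one search on each dyadic time scale.

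Let $\nu=1+\lceil\log_2N\rceil$ and $h=3+\log_2m$, so that $T\le2^h$. For $a=0,\dots,\nu-1$, the \emph{periods of scale $a$} are the sets of calls $(i2^a,(i+1)2^a]$ with $i\ge0$.

The \emph{search list} of a set $Z\subset\{1,\dots,T\}$ is formed as follows. Start with $(i,j)=(0,T)$. While $j-i>1$, append $t=\lfloor(i+j)/2\rfloor$ to the list, then set $j:=t$ if $t\in Z$ and $i:=t$ otherwise. This takes at most $h$ steps. Finally, append copies of $j$ until the list has $h+1$ entries.

\begin{algorithm}[ht]
\caption{Bregman method with randomized bisection.}\label{alg:rand}
\begin{algorithmic}[1]
\STATE If $M<480\nu^2\log_2^2M$, run Algorithm \ref{alg:det} instead.
\STATE Let $m$ be the largest power of two not exceeding $M/(480\nu^2\log_2^2M)$. Set $F=m$.
\FOR{$k=1,\dots,N$}
\STATE For every scale $a$ that has a period starting at $k$, set $Z_a:=\emptyset$.
\STATE Draw $a\in\{0,\dots,\nu-1\}$ and $i\in\{1,\dots,h+1\}$ uniformly and independently.
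\STATE Let $t$ be the $i$-th entry of the search list of $Z_a$. Query $x_t$ and receive $l_k$.
\STATE If $l_k$ refutes node $t$, add $t$ to $Z_a$, store $l_k$, then rebuild node $t$.
\ENDFOR
\STATE Output $\hat x=x_T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:rand}
Let the assumptions of Theorem \ref{th:det} hold, and let the oracle have a fixed schedule. With probability at least $0.99$, Algorithm \ref{alg:rand} satisfies
\[
f(\hat x)-f_*\le C_\gamma LR\Big(\frac{\ln^2N\,\ln^2M}M\Big)^\gamma+4N\delta .
\]
\end{theorem}

Let $G$ be the schedule, that is, the fixed set of $M$ accurate calls. Put $B=2\nu(h+1)(h+2)$. The next two lemmas concern the case $M\ge480\nu^2\log_2^2M$.

\begin{lemma}\label{lem:scale}
There is a scale $a$, depending only on $G$, with at least $40m$ periods that each contain at least $B$ calls of $G$.
\end{lemma}

\begin{proof}
Since $h+2=\log_2(32m)\le\log_2M$, we have $M\ge2B\cdot120\nu m$. So we can form $120\nu m$ disjoint groups of $2B$ consecutive elements of $G$. Each group spans a number of calls lying in $(2^{a-1},2^a]$ for some scale $a$. One scale occurs for at least $120m$ groups.

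Each of these groups meets at most two periods of that scale, so one period contains at least $B$ of its elements. A period contains at most one of these groups entirely, and hence meets at most three of them.
\end{proof}

Fix this scale $a$. Before a query is chosen, the \emph{target} is the first position in the search list of $Z_a$ whose node is invalid and not in $Z_a$. If there is no such position, the target is the last one. A \emph{hit} is a call in $G$ at which the algorithm draws the scale $a$ and the target position.

\begin{lemma}\label{lem:hits}
If node $T$ is invalid after call $N$, then fewer than $10m$ periods of scale $a$ contain at least $h+2$ hits.
\end{lemma}

\begin{proof}
Only refuted nodes are rebuilt, so a valid node stays valid forever. Hence node $T$ is invalid throughout, and the set of invalid nodes changes in at most $T-1$ periods.

Consider a period with at least $h+2$ hits during which this set is constant, and denote it by $Z^*$. Throughout the period $Z_a\subset Z^*$. Every accurate answer at a node of $Z^*$ refutes it, since otherwise the node would become valid.

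Compare the bisections driven by $Z_a$ and by $Z^*$. If they differ, their first different decision is at a node of $Z^*\setminus Z_a$, and that position is the target. A hit adds this node to $Z_a$. The number of initial decisions on which they agree never decreases. So after at most $h$ hits the two bisections coincide.

They then end at an invalid node $t$ such that $t=1$ or node $t-1$ is valid. In particular, $x_{t-1}$ does not change during the period. The next two hits both query and refute node $t$. Let $k$ be the second of them, and let $k'$ be the last call before $k$ at which node $t$ was rebuilt. Then $(k',k]$ is a failure interval contained in the period.

By Lemma \ref{lem:fail}, there are at most $2m$ such periods. In total we have at most $T-1+2m<10m$ periods.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rand}]
If $M<480\nu^2\log_2^2M$, the claim follows from Theorem \ref{th:det}, because $\mathcal R_\gamma\le1$ and $\ln^2N\ln^2M/M$ is bounded below by an absolute constant. Assume the opposite inequality.

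The set $G$ is fixed, and each target is determined before the corresponding draw. So the hit indicators of the calls in $G$ are independent, each with mean $1/(\nu(h+1))$. The expected number of such trials needed for $h+2$ hits is $B/2$. By Markov's inequality, each period from Lemma \ref{lem:scale} contains at least $h+2$ hits with probability at least $1/2$. These events are independent.

By Hoeffding's inequality, at least $10m$ out of $40m$ such events occur with probability at least $1-\exp(-5m)>0.99$. In that case node $T$ is valid by Lemma \ref{lem:hits}, so $f(\hat x)-f_*\le4\varepsilon$. With $F=m$, formula \eqref{eq:eps} gives $\varepsilon\le N\delta+C_\gamma LR/m^\gamma$. It remains to use $m\ge M/(960\nu^2\log_2^2M)$.
\end{proof}

\begin{remark}
For $\delta=0$, Theorem \ref{th:rand} is optimal up to its logarithmic factors. To see this, let the first $M$ answers be exact and let all later answers repeat $l_1$. Theorem \ref{th:lower} with $N=M$ then gives an error of at least $c_\gamma LR/M^\gamma$ with probability at least $1/32$.
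\end{remark}

\section{Conclusion}

We have determined the cost of not knowing which answers of an inexact Bregman oracle are exact. For deterministic methods, in the worst case over dimensions and over prox-functions with scaling factor $\gamma$, the optimal error has order $LR\,\mathcal R_\gamma(N,M)$ for all $16\le M\le N$. Randomization does not improve this order against an adaptive oracle. Against a fixed schedule it restores the rate $LR/M^\gamma$ up to logarithms.

We do not claim that those logarithms, or the term $4N\delta$, are optimal. The subproblems of both methods involve all stored answers, so our bounds concern oracle calls and not arithmetic cost.

\end{document}
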